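# A Short Proof of Subsequential Convergence of Exact PANLS for Sparse Orthogonal Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Xiu, and Zhang proposed a sparse orthogonal nonnegative matrix factorization model for fault detection and proved a subsequential convergence theorem for its proximal alternating nonnegative least squares (PANLS) algorithm. This article gives a short, self-contained proof of that theorem by comparing objective values. As in the original, the subproblems are solved exactly. For all nonnegative proximal parameters, the iterates are bounded, and every accumulation point is stationary for the regular normal cone, hence also for the limiting one. From a feasible start the objective never increases, and if both parameters are positive it drops whenever the iterate changes. An example shows that these two conditions, which the original proof uses tacitly, cannot be omitted. The proof needs no constraint qualification, no subdifferential calculus, and no limit of normal vectors. It does not need successive iterates to approach each other.**

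***Index Terms*—Nonnegative matrix factorization (NMF), orthogonality constraint, proximal alternating minimization, regular normal cone, stationary point.**

## I. INTRODUCTION

Nonnegative matrix factorization (NMF) represents data by a few nonnegative basis vectors [1] and has become a tool for fault detection. Li et al. [2] used it to monitor non-Gaussian processes, and Xiu et al. [3] added graph regularization and row sparsity. Zhang et al. [4] further required an orthonormal basis, which gives the structured joint sparse orthogonal NMF (SJSONMF) model. They solved it by a proximal alternating nonnegative least squares (PANLS) algorithm. Their main result [4, Th. 1] asserts descent, existence of an accumulation point, and stationarity of all accumulation points.

The proof in [4] derives an optimality condition for each subproblem, using a constraint qualification for the nonnegative orthogonal matrices [5], optimality theory for sparsity constraints [6], [7], and cone polarity [8]. It also shows that successive iterates approach each other, and then takes limits in the optimality conditions. The shortest earlier route that we know adds a boundedness argument to the general analysis of Attouch et al. [9, Lemma 5 and Prop. 6], on which the recent work of Bento et al. [10] also builds. That route has the same three stages, with subdifferential calculus in place of the special geometry. Both routes need positive proximal parameters.

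Arguments based on function values are also classical. Grippo and Sciandrone [11] and Tseng [12] exploited the fact that, with two blocks, the updates just before and just after an iterate cover both blocks. The former work assumes convex feasible sets, while the latter essentially contains the case of the present theorem without proximal terms. Razaviyayn et al. [13, Ths. 1 and 2] took limits in the inequalities that define the updates. They assumed convex feasible sets and, for the cyclic block method, unique minimizers in all blocks but at most one. For projected gradient descent on closed sets, Pauwels [14] and Olikier and Waldspurger [15] proved stationarity for the regular normal cone.

This article combines the two-block idea of [11], [12] with the limit argument of [13]. Those ideas are not claimed as new. The contributions are as follows.

1) It proves the theorem of [4] directly from the two inequalities that define an exact PANLS step. Moving the center of one proximal term to the current iterate makes all three stages above unnecessary.
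2) It obtains boundedness and regular stationarity by one argument for all nonnegative proximal parameters, with no case distinction.
3) It shows by example that descent at the first step needs a feasible start and that strict descent needs positive proximal parameters.

*Notation:* For real matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|A\|$ is the Frobenius norm. The inequality $A\ge0$ is entrywise, and $\|A\|_{2,0}$ counts the nonzero rows of $A$. The identity matrix is $I$, with columns $e_1,e_2,\dots$

## II. PRELIMINARY AND MODEL STRUCTURE

### A. Normal Cone Basics

Let $\Omega$ be a set of matrices and $Z\in\Omega$. Following [8, Def. 6.3], the *regular normal cone* $\widehat{\mathcal N}(Z,\Omega)$ consists of all $V$ such that

$$\langle V,Y-Z\rangle\le o(\|Y-Z\|)\quad\text{as }Y\to Z,\ Y\in\Omega. \tag{1}$$

The *limiting normal cone* $\mathcal N(Z,\Omega)$ consists of all limits of sequences $V^j\in\widehat{\mathcal N}(Z^j,\Omega)$ with $Z^j\to Z$ in $\Omega$. Constant sequences show that $\widehat{\mathcal N}(Z,\Omega)\subseteq\mathcal N(Z,\Omega)$.

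### B. Model Structure

Throughout, $X\in\mathbb R^{m\times n}$ is the data matrix, $L\in\mathbb R^{n\times n}$ is a symmetric positive semidefinite graph Laplacian, $\lambda\ge0$, $1\le r\le m$, and $s\ge0$. The SJSONMF model of [4] is

$$\min_{W\in\mathbb O,\ H\in\mathbb S_+}\ f(W,H):=\tfrac12\|X-WH\|^2+\lambda\operatorname{tr}(HLH^T), \tag{2}$$

where

$$\mathbb O=\{W\in\mathbb R^{m\times r}:W\ge0,\ W^TW=I\},\qquad \mathbb S_+=\{H\in\mathbb R^{r\times n}:H\ge0,\ \|H\|_{2,0}\le s\}.$$

The function $f$ is a polynomial, and both of its terms are nonnegative. The set $\mathbb O$ is closed. So is $\mathbb S_+$, which is a finite union of closed sets, one for each choice of the rows required to vanish.

## III. OPTIMIZATION ALGORITHM

Algorithm 1 recalls the method of [4]. Its subproblems always have global minimizers (Appendix A), and any of them may be chosen.

---

**Algorithm 1** Exact PANLS for (2), from [4]

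Choose $(W^0,H^0)$ and $\tau_1,\tau_2\ge0$. For $k=0,1,2,\dots$, take

$$W^{k+1}\in\operatorname*{argmin}_{W\in\mathbb O}\ f(W,H^k)+\tfrac{\tau_1}{2}\|W-W^k\|^2, \tag{3}$$

$$H^{k+1}\in\operatorname*{argmin}_{H\in\mathbb S_+}\ f(W^{k+1},H)+\tfrac{\tau_2}{2}\|H-H^k\|^2. \tag{4}$$

---

Write

$$f_k=f(W^k,H^k),\qquad a_k=\tfrac{\tau_1}{2}\|W^{k+1}-W^k\|^2,\qquad b_k=\tfrac{\tau_2}{2}\|H^{k+1}-H^k\|^2.$$

### A. Update $W$

Rule (3) says that $W^{k+1}\in\mathbb O$ and

$$f(W^{k+1},H^k)+a_k\le f(W,H^k)+\tfrac{\tau_1}{2}\|W-W^k\|^2\quad\text{for all }W\in\mathbb O. \tag{5}$$

### B. Update $H$

Rule (4) says that $H^{k+1}\in\mathbb S_+$ and

$$f_{k+1}+b_k\le f(W^{k+1},H)+\tfrac{\tau_2}{2}\|H-H^k\|^2\quad\text{for all }H\in\mathbb S_+. \tag{6}$$

### C. Convergence Analysis

*Definition 1:* A pair $(W,H)\in\mathbb O\times\mathbb S_+$ is *stationary* for (2) when

$$-\nabla_Wf(W,H)\in\widehat{\mathcal N}(W,\mathbb O),\qquad-\nabla_Hf(W,H)\in\widehat{\mathcal N}(H,\mathbb S_+). \tag{7}$$

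The definition in [4] refers to [8, Def. 6.3], which introduces both cones. Since (7) uses the smaller cone, it implies stationarity under either reading. The following theorem is proved in Appendix B.

***Theorem 1:*** *Let $\tau_1,\tau_2\ge0$, and run Algorithm 1 from $(W^0,H^0)\in\mathbb O\times\mathbb S_+$.*

1) *For every $k$, $f_{k+1}\le f_k-a_k-b_k\le f_k$. In particular, if $\tau_1,\tau_2>0$, then $f_{k+1}<f_k$ whenever $(W^{k+1},H^{k+1})\ne(W^k,H^k)$.*
2) *The iterates are bounded and therefore have an accumulation point.*
3) *Every accumulation point of the iterates is stationary for (2).*

If the start is infeasible, the theorem applies from the feasible pair $(W^1,H^1)$. Thus statements 2) and 3) hold for every start, and statement 1) holds for $k\ge1$.

The wording of [4, Th. 1] mentions neither a feasible start nor positive parameters, although its proof uses both. Section IV-A shows that its first statement is false if either condition is dropped. Apart from this necessary correction, Theorem 1 contains all of [4, Th. 1].

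## IV. EXAMPLES AND COMPARISON

In both examples, $m=r=2$, $n=s=1$, and $L=0$. Then $\mathbb O=\{I,P\}$, where $P$ exchanges the two coordinates, and $\mathbb S_+$ is the union of the two nonnegative half-axes.

### A. Conditions for Descent

Let $X=e_1+e_2$. Every feasible product $WH$ has a zero entry, so $f\ge1/2$ on the feasible set. Equality holds at the four points of $\{I,P\}\times\{e_1,e_2\}$.

If $\tau_1=0$, keep $H^k=e_1$ and let $W^k$ alternate between $I$ and $P$. If $\tau_2=0$, keep $W^k=I$ and let $H^k$ alternate between $e_1$ and $e_2$. In each case every update attains the lower bound $1/2$ in its subproblem, so the sequence is a run of Algorithm 1. The iterate changes at every step while $f_k$ stays constant. Hence strict descent can fail when either parameter is zero, and successive iterates then need not approach each other.

With the same data, the infeasible start $(W^0,H^0)=(I,X)$ gives $f_0=0<1/2\le f_1$. Hence descent can fail at the first step.

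### B. Regular and Limiting Stationarity

The two notions differ for model (2), as an adaptation of [14, Example 1] shows. Let $X=e_2$. At $(W,H)=(I,0)$ we have $\nabla_Wf=0$ and $-\nabla_Hf=e_2$.

For $t>0$, the set $\mathbb S_+$ coincides with the first axis near $te_1$, so $e_2\in\widehat{\mathcal N}(te_1,\mathbb S_+)$. Letting $t\downarrow0$ gives $e_2\in\mathcal N(0,\mathbb S_+)$. However, $\langle e_2,te_2\rangle=t$ is not $o(t)$, so $e_2\notin\widehat{\mathcal N}(0,\mathbb S_+)$.

Thus $(I,0)$ is stationary only in the limiting sense, and $f(I,te_2)=(1-t)^2/2$ decreases as $t$ leaves zero. Taking limits of normal vectors, as in [4] and [9], does not by itself exclude such a point. Theorem 1 does.

### C. Comparison of the Proofs

All three proofs in Table I begin with the same descent inequality. The table lists what each uses afterward and what it obtains.

**TABLE I. Steps and Conclusions of the Three Proofs**

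| | Zhang et al. [4] | Attouch et al. [9] | Appendix B |
|---|---|---|---|
| Boundedness | Contradiction with three nested subsequences | Must be supplied for (2) | Triangle inequality |
| First-order conditions for the subproblems | Results from [5]–[8] | Subdifferential calculus | Not used |
| Successive iterates approach each other | Used | Used | Not used |
| Continuity of $\nabla f$ and closed graph of $\mathcal N$ | Used | Used | Not used |
| Parameters covered for stationarity | $\tau_1,\tau_2>0$ | $\tau_1,\tau_2>0$ | $\tau_1,\tau_2\ge0$ |
| Cone justified by the argument | Limiting | Limiting | Regular |

In place of the three unused steps, Appendix B needs the inequality $\|A+B\|^2\le2\|A\|^2+2\|B\|^2$ and the differentiability of $f$ at the accumulation point.

The closest earlier argument is the proof of [9, Prop. 6]. For positive parameters it reaches a limit inequality like (A5) below, but uses it only to control function values and obtains stationarity through subdifferentials. It should be noted that [9] treats a much wider class of objectives. Under the Kurdyka–Łojasiewicz property, it also proves that bounded sequences of iterates converge, which is not part of the theorem considered here.

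## V. CONCLUSION

The convergence theorem for exact PANLS has been derived from the two inequalities that define its updates. Boundedness and regular stationarity of accumulation points hold for all nonnegative proximal parameters, and positivity is needed only for strict descent. Like the original theorem, the result concerns global minimizers of the subproblems. It does not cover the approximate inner solvers used in the experiments of [4].

## APPENDIX A
## EXISTENCE OF THE ITERATES

The set $\mathbb O$ contains $(e_1,\dots,e_r)$ and is compact, because it is closed and its elements have norm $\sqrt r$. Hence (3) has a minimizer.

The set $\mathbb S_+$ is closed and contains $0$. Since $\|W^{k+1}H\|=\|H\|$, the continuous objective in (4) is at least $\frac12(\|H\|-\|X\|)^2$, which tends to infinity with $\|H\|$. Hence (4) has a minimizer.

## APPENDIX B
## PROOF OF THEOREM 1

*Proof:*

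1\) Take $H=H^k$ in (6) and add (5). This gives

$$f_{k+1}+a_k+b_k\le f(W,H^k)+\tfrac{\tau_1}{2}\|W-W^k\|^2\quad\text{for all }W\in\mathbb O. \tag{A1}$$

The choice $W=W^k$ yields

$$a_k+b_k\le f_k-f_{k+1}. \tag{A2}$$

Here $a_k,b_k\ge0$, and their sum is positive if $\tau_1,\tau_2>0$ and the iterate changes.

2\) The columns of $W^k$ are orthonormal, so $\|W^k\|=\sqrt r$. Since $\frac12\|X-W^kH^k\|^2\le f_k\le f_0$,

$$\|H^k\|=\|W^kH^k\|\le\|X\|+\|X-W^kH^k\|\le\|X\|+\sqrt{2f_0}. \tag{A3}$$

The Bolzano–Weierstrass theorem gives an accumulation point.

3\) Let $k\ge1$ and $H\in\mathbb S_+$. Apply (6) at index $k-1$, and use $\|H-H^{k-1}\|^2\le2\|H-H^k\|^2+2\|H^k-H^{k-1}\|^2$ to get

$$f_k+b_{k-1}\le f(W^k,H)+\tau_2\|H-H^k\|^2+2b_{k-1}.$$

By (A2), $b_{k-1}\le f_{k-1}-f_k$. Therefore

$$2f_k-f_{k-1}\le f(W^k,H)+\tau_2\|H-H^k\|^2. \tag{A4}$$

Now suppose that $(W^k,H^k)\to(W^*,H^*)$ along a subsequence. The limit is feasible because $\mathbb O$ and $\mathbb S_+$ are closed. The monotone sequence $\{f_k\}$ tends to $f^*:=f(W^*,H^*)$ along this subsequence, and hence as a whole. Drop $a_k+b_k\ge0$ from (A1), fix $W$ and $H$, and take limits in (A1) and (A4) along the subsequence:

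$$\begin{aligned}f^*&\le f(W,H^*)+\tfrac{\tau_1}{2}\|W-W^*\|^2&&\text{for all }W\in\mathbb O,\\ f^*&\le f(W^*,H)+\tau_2\|H-H^*\|^2&&\text{for all }H\in\mathbb S_+.\end{aligned} \tag{A5}$$

Expanding the right-hand sides to first order at $W^*$ and $H^*$ and canceling $f^*$ gives

$$\begin{aligned}\langle-\nabla_Wf(W^*,H^*),\,W-W^*\rangle&\le o(\|W-W^*\|),&&W\in\mathbb O,\\ \langle-\nabla_Hf(W^*,H^*),\,H-H^*\rangle&\le o(\|H-H^*\|),&&H\in\mathbb S_+.\end{aligned}$$

By definition (1), these are the two inclusions in (7). $\square$

*Remark 1:* Inequality (A1) comes from the step that leaves $(W^k,H^k)$, and (A4) from the step that arrives there. Their right-hand sides involve no other iterate, so the neighboring iterates need not converge. Conditions of the form (A5) are known as inertial Nash conditions in the literature on costs-to-move; see, e.g., [16].

In [4, Remark 1], the proximal terms are regarded as necessary because the feasible sets are nonconvex. They are needed for the proof given there, but not for stationarity. Statements 2) and 3) also hold for exact alternating minimization with $\tau_1=\tau_2=0$, in agreement with the two-block case of [12].
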